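# Constant Regret, Families of Losses, and Generalized Mixability

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who aggregates $k$ experts can keep its regret bounded under any one mixable loss. We ask when a single sequence of forecasts can do so under every loss in an infinite family. For binary outcomes, under two conditions on the curvatures of the losses, this is possible exactly when the convex hull of the family carries a bounded function that is more convex than the Shannon entropy of the curvature at every point. If $C$ is the least oscillation of such a function and $\eta$ is the worst mixability constant, the minimax regret is of order $\eta^{-1}\log k+C$. A matrix form of the criterion settles quadratic families and well-conditioned families with any number of outcomes. The correspondence between losses and entropies, which Mhammedi and Williamson ruled out for single losses, therefore exists for families.

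For binary outcomes, curvatures bounded above and below admit constant regret over a Hölder ball exactly when the exponent exceeds $1/2$. Over $T$ rounds, the beta family of scoring rules has minimax regret $\Theta(\log k+\log\log\log T)$. The family of all normalized quadratic losses on $n\ge3$ outcomes has minimax regret $\Theta(\log k+n\log(T/n))$.

## 1 Introduction

A forecast is usually issued once and then used by many people, each with a different loss. The theory of fast aggregation mostly treats one loss at a time. This paper asks how many losses one forecaster can serve while keeping its regret constant.

For an $\eta$-mixable loss, Vovk's *Aggregating Algorithm* (AA) has regret at most $\eta^{-1}\log k$ against $k$ experts, however long the game lasts [18]. Reid et al. [16] replaced the Shannon entropy in the AA by an arbitrary convex function $\Phi$. They obtained the *Generalized Aggregating Algorithm* (GAA) and conjectured that different losses call for different entropies. Mhammedi and Williamson [14] refuted this. Under smoothness assumptions, a loss is $\Phi$-mixable exactly when $\eta_\ell\Phi-\mathrm S$ is convex, where $\eta_\ell$ is its mixability constant and $\mathrm S$ is the Shannon entropy. No entropy improves on the bound of the AA.

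The forecasts of the AA still depend on the loss. Chernov and Vovk [3] removed this dependence for a list of $m$ proper $\eta$-mixable losses, with regret $\eta^{-1}\log(km)$. Forecasting for infinitely many losses is studied under the names *omniprediction* [10] and *U-calibration* [12, 9]. The closest work is by Liu, Luo and Ratliff [13]. They handle all mixable proper losses at a slower rate, and retain constant regret for a finite subfamily fixed in advance. We know of no earlier characterization of the infinite families that admit constant regret.

**Contributions.** We extend generalized mixability and the GAA to families of losses (Theorem 5). The algorithm uses the Shannon entropy on the experts and a second entropy on the *losses*.

Our main result (Theorem 9) is a necessary and sufficient condition for constant regret, in terms of the second entropy. It determines the minimax regret up to constant factors, and with the exact leading constant as $k\to\infty$. The lower bound applies to all strategies, including randomized ones.

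We then show how the entropy depends on the family. Finite-dimensional binary families are served by a multiscale Shannon entropy (Theorem 10), and Hölder families by a Sobolev norm (Theorem 11).

Finally, two standard families fail the criterion, and we find the order of growth of their regret (Theorems 12 and 13).

**Layout.** §2 describes families of losses through their curvatures. §3 gives the algorithm, the characterization and its consequences. §4 treats the two families whose regret grows. Theorem 9 is proved where it is stated, and the other proofs are in the appendices.

**Notation.** Let $[n]=\{1,\dots,n\}$. We write $\Delta_n^\circ$ for the set of strictly positive probability vectors and $e_x$ for the vertices of the simplex. Its tangent space is $V=\{u\in\mathbb R^n:\sum_xu_x=0\}$. The Euclidean norm is $|u|$, and $|u|_p^2=\sum_xu_x^2/p_x$ for $p\in\Delta_n^\circ$. We put $\mathrm S(y)=y\log y$ with $\mathrm S(0)=0$, and $\operatorname{osc}\Phi=\sup\Phi-\inf\Phi$. Relative entropy is denoted by $\mathrm{KL}$.

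## 2 Families of Loss Functions

A loss $\ell:\Delta_n^\circ\to[0,\infty)^n$ charges $\ell_x(p)$ for forecast $p$ and outcome $x$. It is *proper* if $\langle p,\ell(p)\rangle\le\langle p,\ell(c)\rangle$ for all $p,c$. Its *Bayes risk* is the concave function $p\mapsto\langle p,\ell(p)\rangle$. Let $H_\ell(p)$ be minus the Hessian of the Bayes risk, a positive semidefinite form on $V$. For the log-loss, $H_\ell(p)[u,u]=|u|_p^2$.

**Assumption 1.** *Throughout, $\mathcal L$ is a set of proper losses with twice continuously differentiable Bayes risks, and*
$$\kappa:=\sup_{\ell\in\mathcal L}\ \sup_{p,\ u\ne0}\frac{H_\ell(p)[u,u]}{|u|_p^2}\in(0,\infty).$$

The inner supremum is the curvature formula for $1/\eta_\ell$ from [6, 14], so the assumption says that the losses are uniformly mixable. Let $K$ be the set of finite convex combinations of members of $\mathcal L$. We extend $H$ linearly to differences of losses.

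Properness gives, for $u\in V$,
$$\mathsf D\ell_x(p)[u]=-H_\ell(p)[u,e_x-p].\tag{1}$$
With $u=c-q$, the excess risk of the forecast $c$ under $q$ is therefore
$$B_\ell(q,c):=\langle q,\ell(c)-\ell(q)\rangle=\int_0^1r\,H_\ell(q+ru)[u,u]\,dr\le\kappa\,\mathrm{KL}(q\|c).\tag{2}$$

When $n=2$, we label the outcomes $0,1$ and identify a forecast with the probability $p$ of outcome $1$. The *curvature* $f_\ell(p)=H_\ell(p)[u,u]/|u|_p^2$ is then a number in $[0,\kappa]$. Every bounded continuous $f\ge0$ is the curvature of the loss
$$\ell_1(p)=\int_p^1\frac{f(v)}v\,dv,\qquad \ell_0(p)=\int_0^p\frac{f(v)}{1-v}\,dv .$$
The log-loss has $f=1$, and the Brier loss has $f$ proportional to $p(1-p)$.

Our upper and lower bounds each use one further condition.

**Definition 2 (Regular family).** *The family $\mathcal L$ is regular, with constant $A$, in each of the following cases.*

1. *Binary, with $A=4D+15$. Here $n=2$, and the curvatures are $D$-doubling as functions of the log-odds: on every interval of length at most $1$, the integrals of $f_\ell$ over the two halves are within a factor $D$ of each other.*
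2. *Quadratic, with $A=4$. Each $H_\ell(p)$ is independent of $p$.*
3. *Well conditioned, with $A=4nD$. For some $\mu>0$, we have $\mu|u|^2\le H_\ell(p)[u,u]\le D\mu|u|^2$ for all $\ell,p,u$.*

Case 1 allows unbounded losses. Cases 1 and 2 allow different members of the family to have incomparable curvatures. All three cases pass from $\mathcal L$ to $K$.

**Definition 3 (Dominated family).** *The family is $\Lambda$-dominated if it has a member $\ell^*$ with $H_{\ell^*}(p)$ positive definite and $H_\ell(p)\preceq\Lambda H_{\ell^*}(p)$ for all $\ell\in\mathcal L$ and all $p$.*

Every family containing the log-loss is $\kappa$-dominated. Every well-conditioned family is $D$-dominated.

## 3 Mixability of a Family in the Game of Prediction with Expert Advice

In round $t$, each of $k\ge2$ experts announces $a_\theta^t\in\Delta_n^\circ$. The learner then announces $b^t\in\Delta_n^\circ$, and an outcome $x^t$ is revealed. The regret to expert $\theta$ is the linear function of the loss
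$$Z_\theta^t(\ell)=\sum_{s\le t}\big(\ell_{x^s}(b^s)-\ell_{x^s}(a_\theta^s)\big).$$
The minimax regret is
$$R(\mathcal L,k)=\inf_{\text{strategies}}\ \sup_{t,\ \text{sequences}}\ \sup_{\ell\in\mathcal L,\ \theta\in[k]}\mathbb E\,Z_\theta^t(\ell),$$
where the expectation is over the learner's randomization. Restricting to $t\le T$ defines $R_T(\mathcal L,k)$. Replacing $\mathcal L$ by $K$ changes neither quantity. All our upper bounds come from deterministic strategies, so they hold for all losses simultaneously on every sequence.

### 3.1 The Generalized Aggregating Algorithm and $(\eta,\Phi)$-mixability

An *entropy* is a bounded convex function $\Phi:K\to\mathbb R$. Its dual is $\Phi^\star(Z)=\sup_{\ell\in K}\{Z(\ell)-\Phi(\ell)\}$.

The loss with the largest regret is determined in hindsight, so a one-round condition must allow the loss to depend on the outcome. Given $q\in\Delta_n^\circ$ and a loss $\ell^x\in K$ for each outcome $x$, put
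$$\bar\ell=\sum_xq_x\ell^x,\qquad E(c)=\sum_xq_x\ell^x_x(c),\qquad J_\Phi=\sum_xq_x\Phi(\ell^x)-\Phi(\bar\ell).\tag{3}$$

**Definition 4.** *The family is $(\eta,\Phi)$-mixable if, for all $a,b,q\in\Delta_n^\circ$ and all $(\ell^x)\in K^n$,*
$$E(b)-E(a)\le\eta^{-1}\mathrm{KL}(q\|b)+J_\Phi.\tag{4}$$

> **Algorithm 1: GAA for a family of losses**
>
> **Input:** $\eta>0$, an entropy $\Phi$, and a tolerance $\delta>0$.
>
> Write $P_t=\sum_\theta\exp\big(\eta\Phi^\star(Z_\theta^t)\big)$. In round $t$:
>
> 1. Observe the advice.
> 2. Choose $b^t$ so that $P_t\le P_{t-1}+\delta2^{-t}P_0$ for every possible outcome.
> 3. Observe $x^t$ and update each $Z_\theta$.

Step 2 is the substitution step, carried out by defensive forecasting as in [2, 3]. Step 3 is mirror descent in dual form, because
$$\eta^{-1}\log P_t=\sup_{\pi,\,(\ell^\theta)}\ \sum_\theta\Big\{\pi_\theta\big(Z_\theta^t(\ell^\theta)-\Phi(\ell^\theta)\big)-\eta^{-1}\mathrm S(\pi_\theta)\Big\}.$$
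Here $\pi$ ranges over distributions on the experts, and each expert carries its own loss $\ell^\theta\in K$.

**Theorem 5.** *If $\mathcal L$ is $(\eta,\Phi)$-mixable, then Algorithm 1 is well defined, and*
$$Z_\theta^t(\ell)\le\eta^{-1}(\log k+\delta)+\operatorname{osc}\Phi\qquad\text{for all }t,\ \theta\text{ and }\ell\in K.$$
*If $n=2$, the forecast can be chosen between the smallest and the largest advice.*

### 3.2 A Characterization of Constant Regret

For a difference of losses $g$ and a loss $\ell\in K$, define
$$\|g\|_\ell^2=\sup\big\{2H_g(p)[u,v]-H_\ell(p)[u,u]\ :\ p\in\Delta_n^\circ,\ u,v\in V,\ |v|_p\le1\big\}.\tag{5}$$
When $H_\ell$ is invertible, the supremum over $u$ equals $v^{\mathsf T}H_gH_\ell^{-1}H_gv$.

**Definition 6 (Adapted entropy).** *An entropy $\Psi$ is adapted to $\mathcal L$ if, on every segment $\ell^\tau=\ell^0+\tau g$ in $K$,*
$$\frac{d^2}{d\tau^2}\Psi(\ell^\tau)\ge\|g\|^2_{\ell^\tau}\quad\text{for almost every }\tau.$$
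*Let $C(\mathcal L)$ be the infimum of $\operatorname{osc}\Psi$ over adapted entropies, with $C(\mathcal L)=\infty$ if there is none.*

For $n=2$ we have $\|g\|_\ell^2=\sup_pf_g(p)^2/f_\ell(p)$, with $0/0=0$, and the supremum may be taken over rational $p$. Since $\mathrm S''(y)=1/y$, an entropy is adapted exactly when
$$\boxed{\ \ell\mapsto\Psi(\ell)-\mathrm S\big(f_\ell(p)\big)\ \text{ is convex on }K\text{ for every }p.\ }\tag{6}$$
This has the form of the criterion in [14], with curvatures of losses in place of weights of experts.

The first theorem says that this local condition controls all forecasts, however far apart.

**Theorem 7.** *Let $\mathcal L$ be regular with constant $A$, and let $\Psi$ be adapted. For every $\varepsilon>0$, the family is $(\eta,\Phi)$-mixable with*
$$\eta^{-1}=(1+\varepsilon)\kappa,\qquad\Phi=A(1+1/\varepsilon)\Psi.$$

Conversely, any strategy with constant regret gives rise to an adapted entropy.

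**Theorem 8.** *Every family satisfies $R(\mathcal L,k)\ge\kappa\log k$. Every $\Lambda$-dominated family satisfies*
$$C(\mathcal L)\le2(1+\Lambda)R(\mathcal L,k).$$

The first inequality is classical in substance [11, 19]. For the second we extract a convex function from a supremum over martingales, a method used in [15, 17, 8]. The difficulty specific to our game is that the learner can cancel its regret to one expert, under all losses at once, by copying that expert. We prevent this with a second expert who reports the true distribution and is judged by $\ell^*$.

**Theorem 9.** *Let $\mathcal L$ be regular with constant $A$, and $\Lambda$-dominated. For every $k\ge2$,*
$$\max\Big\{\kappa\log k,\ \frac{C(\mathcal L)}{2(1+\Lambda)}\Big\}\ \le\ R(\mathcal L,k)\ \le\ \Big(\sqrt{\kappa\log k}+\sqrt{A\,C(\mathcal L)}\Big)^2.$$
*In particular, the following are equivalent:*

1. *Constant regret is achievable with two experts.*
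2. *Constant regret is achievable with every finite number of experts.*
3. *The family is $(\eta,\Phi)$-mixable for some $\eta>0$ and some entropy $\Phi$.*
4. *The family has an adapted entropy.*

*The upper bound does not need domination, and the lower bound does not need regularity.*

*Proof.* The lower bound is Theorem 8. Theorems 5 and 7 give
$$R(\mathcal L,k)\le(1+\varepsilon)\kappa\log k+A(1+1/\varepsilon)C(\mathcal L),$$
and we minimize over $\varepsilon$. The implications $1\Rightarrow4\Rightarrow3\Rightarrow2$ are Theorems 8, 7 and 5, and $2\Rightarrow1$ is immediate. ∎

Thus, if the regret is finite at all, it equals $(1+o(1))\kappa\log k$ as $k\to\infty$. To first order, the whole family costs no more than its hardest member.

### 3.3 The Dependence Between $\mathcal L$ and $\Phi$

For a single loss, $K$ is a point and $C(\mathcal L)=0$. Only the Shannon entropy on the experts remains, in agreement with [14]. For larger families the second entropy reflects the geometry of $\mathcal L$.

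**Theorem 10.** *Let $n=2$. Let $N(\delta)$ be the least number of sets of diameter at most $\delta$, in the supremum norm, that cover $\{f_\ell:\ell\in\mathcal L\}$. Then*
$$C(\mathcal L)\le8\int_0^\kappa\log N(\delta)\,d\delta.$$
*If the curvatures span a space of dimension $d$, then $C(\mathcal L)\le21\kappa d$.*

The entropy here is a weighted sum of Shannon entropies over finer and finer partitions of the family, in the manner of Dudley's chaining [5]. Every regular binary family that is finite-dimensional therefore has constant regret. The same holds if its curvatures depend in a Lipschitz way on finitely many bounded parameters. Discretizing such a family and applying [3] would give a bound that grows with the horizon.

Constant regret extends well beyond parametric families. For $0<\alpha\le1$, let $\mathcal H_\alpha$ consist of the binary losses whose curvatures satisfy
$$\tfrac12\le f\le1,\qquad|f(p)-f(p')|\le|p-p'|^\alpha .$$

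**Theorem 11.** *$R(\mathcal H_\alpha,k)<\infty$ if and only if $\alpha>1/2$.*

For $\alpha>1/2$, a multiple of a squared Sobolev norm is an adapted entropy.

## 4 Two Families with Growing Regret

The *beta family* of Buja, Stuetzle and Shen [1] interpolates between the log-loss and the Brier loss. Let $\mathcal B$ consist of the losses with curvatures $p^\alpha(1-p)^\beta$, where $\alpha,\beta\in[0,1]$. All of them are $1$-mixable. If $\alpha$ and $\beta$ are bounded away from zero, Theorems 9 and 10 give constant regret. The full family narrowly fails.

**Theorem 12.** *For $T\ge\max\{16,\log_2k\}$, with absolute implied constants,*
$$R_T(\mathcal B,k)=\Theta(\log k+\log\log\log T).$$

With three outcomes, even a finite-dimensional family can fail. Let $\mathcal Q_n$ consist of the losses
$$\ell^M_x(p)=\tfrac12(e_x-p)^{\mathsf T}M(e_x-p),$$
where $M$ is a symmetric operator on $V$ with $0\preceq M\preceq I$.

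**Theorem 13.** *For $n\ge3$ and $T\ge\max\{2n,\log_2k\}$, with absolute implied constants,*
$$R_T(\mathcal Q_n,k)=\Theta\big(\log k+n\log(T/n)\big).$$

The upper bound compares error matrices. Subtract any expert's error matrix from the learner's matrix $\sum_t(e_{x^t}-b^t)(e_{x^t}-b^t)^{\mathsf T}$. The positive eigenvalues of the difference sum to $O(\log k+n\log(T/n))$.

The growth comes from noncommutativity. For a commuting subfamily, diagonalization shows that the von Neumann entropy $\operatorname{tr}(M\log M)$ is adapted, so the regret is constant. By Theorems 9 and 13, no bounded function is adapted to $\mathcal Q_3$, although this family spans only three dimensions.

## 5 Discussion and Future Work

For a single loss, generalized mixability gives nothing beyond classical mixability [14]. For regular dominated families it characterizes constant regret, while uniform classical mixability does not. The least oscillation of an adapted entropy measures the cost of not knowing the loss.

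Three questions remain. For $n\ge3$, our condition is necessary for every dominated family, but we prove sufficiency only for quadratic and well-conditioned families. We also give no characterization for families without a dominating member. Finally, Algorithm 1 optimizes over $K$, and we have not studied its running time.

## Appendix A: Technical Lemmas

We use the notation (3) throughout.

**Lemma 14.** *Let $\Psi$ be adapted, and put $J=J_\Psi$ and $g^x=\ell^x-\bar\ell$. Then*
$$J\ge\sum_xq_x\int_0^1(1-\tau)\|g^x\|^2_{\bar\ell+\tau g^x}\,d\tau.\tag{7}$$
*If $n=2$, let $f_0,f_1$ be the curvatures of $\ell^0,\ell^1$. Put $f_\tau=(1-\tau)f_0+\tau f_1$, $s=q(1-q)$ and $G(\tau)=\min\{(1-q)\tau,\ q(1-\tau)\}$. Then*
$$J\ge\int_0^1G(\tau)\sup_p\frac{(f_1(p)-f_0(p))^2}{f_\tau(p)}\,d\tau,\tag{8}$$
$$J\ge\frac s{2\kappa}\|f_1-f_0\|_\infty^2,\qquad J\ge s\,\big\|\sqrt{f_1}-\sqrt{f_0}\big\|_\infty^2.\tag{9}$$

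*Proof.* The distributional second derivative of a convex function on an interval dominates its almost-everywhere second derivative. Upward jumps at the endpoints only increase the quantities that we bound from below.

Let $\psi_x(\tau)=\Psi(\bar\ell+\tau g^x)$. Since $q_x>0$, this function is also defined for small negative $\tau$, so $\psi_x'(0+)$ is finite. Taylor's formula gives
$$\psi_x(1)-\psi_x(0)\ge\psi_x'(0+)+\int_0^1(1-\tau)\psi_x''(\tau)\,d\tau.$$
By Jensen's inequality $\sum_xq_x\psi_x(\tau)\ge\Psi(\bar\ell)$, so $\sum_xq_x\psi_x'(0+)\ge0$. This proves (7).

Taylor's formula about $\tau=q$ on the segment from $\ell^0$ to $\ell^1$ gives (8). The first bound in (9) follows from $f_\tau\le\kappa$ and $\int_0^1G=s/2$.

For the second, fix $p$ and let $F=f_x(p)$ with $x\sim q$. We may assume that $m=\mathbb EF>0$. By (6) and $\log y\ge2(1-y^{-1/2})$,
$$J\ge\mathbb E\,F\log(F/m)\ge2\sqrt m\,(\sqrt m-\mathbb E\sqrt F)\ge m-(\mathbb E\sqrt F)^2=s\big(\sqrt{f_1(p)}-\sqrt{f_0(p)}\big)^2.\qquad∎$$

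Next we describe the adversaries used in the lower bounds. Fix $\ell^*\in\mathcal L$ and a weight $\Lambda\ge0$. A *plan* is a finite rooted tree with transition probabilities and with labels in $K$. The label of each internal node is the mean of the labels of its children. Internal nodes are of two kinds.

- A *split* has arbitrary transition probabilities and gain $0$.
- A *move* specifies $q,a\in\Delta_n^\circ$. It has one child for each outcome $x$, labelled $\ell^x$ and reached with probability $q_x$. Its gain is
$$\gamma=\inf_b\{E(b)-E(a)+\Lambda B_{\ell^*}(q,b)\}.\tag{10}$$

**Lemma 15.** *If a plan has at most $T$ moves on each path, its expected total gain is at most $(1+\Lambda)R_T(\mathcal L,k)$.*

*Proof.* Draw a path independently of the learner. At each move, expert 1 announces $a$, the other experts announce $q$, and the outcome is the index of the next node. Splits use no rounds. Let $\hat\ell$ be the label of the leaf reached, and let $Z_1,Z_2$ be the final regrets.

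Condition on the path up to and including the outcome $x$ of a move, and on the learner's randomness. The conditional mean of $\hat\ell$ is $\ell^x$. Moreover, given the node, the learner's forecast $b$ is independent of $x$. Given the node and $b$, the expected contribution of this round to $Z_1(\hat\ell)+\Lambda Z_2(\ell^*)$ is therefore the expression inside the infimum in (10).

Hence $\mathbb E[Z_1(\hat\ell)+\Lambda Z_2(\ell^*)]$ is at least the expected total gain. Conditioning on the leaf shows that it is at most $1+\Lambda$ times the learner's worst-case regret. ∎

## Appendix B: Proofs of Results in the Main Body

### B.1 Proof of Theorem 5

Fix $a,b$ and put $\rho_x(\ell)=\ell_x(b)-\ell_x(a)$. By (1) and Assumption 1, $\rho_x$ is bounded on $K$, and it is continuous in $b$ uniformly over $K$. For any linear $Z$ that is bounded on $K$, inequality (4) gives
$$\sum_xq_x\big(Z(\ell^x)+\rho_x(\ell^x)-\Phi(\ell^x)\big)-\eta^{-1}\mathrm{KL}(q\|b)\le Z(\bar\ell)-\Phi(\bar\ell)\le\Phi^\star(Z).$$
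Maximize over $(\ell^x)$ and then over $q$. The Gibbs variational formula yields
$$\sum_xb_x\,e^{\eta\Phi^\star(Z+\rho_x)}\le e^{\eta\Phi^\star(Z)}.$$

Let $d_x(b)$ be the value of $P_t-P_{t-1}$ after forecast $b$ and outcome $x$. It is continuous in $b$ and at least $-P_{t-1}$. Summing the last inequality over the experts gives $\sum_xb_xd_x(b)\le0$.

Ky Fan's inequality [7] says the following. Suppose $\phi(b,q)$ is continuous in $b$ and concave in $q$ on a compact convex set, and $\phi(b,b)\le0$. Then some $b$ satisfies $\phi(b,q)\le0$ for all $q$. Apply it to $\phi(b,q)=\sum_xq_xd_x(b)$ on the probability vectors whose coordinates are all at least $\zeta$. Taking for $q$ the vertices of this set gives
$$d_x(b)\le\frac{(n-1)\zeta}{1-(n-1)\zeta}\,P_{t-1}\quad\text{for all }x.$$
Step 2 is thus feasible once $\zeta$ is small. Consequently,
$$e^{\eta(Z_\theta^t(\ell)-\Phi(\ell))}\le P_t\le(1+\delta)P_0=(1+\delta)\,k\,e^{-\eta\inf\Phi},$$
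which gives the regret bound.

If $n=2$, then $\ell_0$ is nondecreasing and $\ell_1$ is nonincreasing. So $d_0\le0$ at the smallest advice and $d_1\le0$ at the largest. The closed sets $\{d_0\le0\}$ and $\{d_1\le0\}$ cover the interval between these points, and therefore meet in it. ∎

### B.2 Proof of Theorem 7

Write $J=J_\Psi$. It suffices to prove
$$E(b)-E(q)\le(1+\varepsilon)\kappa\,\mathrm{KL}(q\|b)+AJ/\varepsilon,\qquad E(q)-E(a)\le AJ.\tag{11}$$

**Binary families.** Parametrize forecasts by their log-odds $w$. Let $\sigma=1/(1+e^{-w})$, and let $w_q,w_a,w_b$ be the log-odds of $q,a,b$. With the notation of Lemma 14, put $d=f_1-f_0$ and $\bar f=f_q$. Formula (1) reads $\partial_w\ell_x=(\sigma-x)f_\ell$. Hence
$$\varphi:=-\partial_wE=q(1-\sigma)f_1-(1-q)\sigma f_0=s\,d-(\sigma-q)\bar f.\tag{12}$$
We will use two elementary facts:
$$q(1-\sigma)=e^{w_q-w}(1-q)\sigma,\qquad|\sigma-q|\ge s\big(1-e^{-|w-w_q|}\big)\ge\tfrac s2\min\{|w-w_q|,1\}.\tag{13}$$

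*The learner's term.* By exchanging the outcomes, assume $w_b<w_q$. Then
$$E(b)-E(q)=\int_{w_b}^{w_q}\varphi\,dw,\qquad\mathrm{KL}(q\|b)=\int_{w_b}^{w_q}(q-\sigma)\,dw.$$
Both $\bar f$ and $f_1=\bar f+(1-q)d$ are at most $\kappa$. Thus $\bar f\le\kappa-(1-q)d_+$, and (12) gives
$$\varphi\le\kappa(q-\sigma)+(1-q)\sigma\,d_+.$$
At $w=w_q-h$ we have $q-\sigma=(1-q)\sigma(e^h-1)$ and $(1-q)\sigma\le s$. Therefore
$$\varphi-(1+\varepsilon)\kappa(q-\sigma)\le s\,\big(\|d\|_\infty-\varepsilon\kappa h\big)_+.$$
The integral of the right side over $h\ge0$ is $s\|d\|_\infty^2/(2\varepsilon\kappa)$. By (9) this is at most $J/\varepsilon$, which proves the first inequality in (11).

*The expert's term near $q$.* By symmetry again, assume $w_a>w_q$, so that $E(q)-E(a)=\int_{w_q}^{w_a}\varphi\,dw$. Put
$$h_0=\min\{1,w_a-w_q\},\qquad I=[w_q,w_q+h_0],\qquad m=\int_I\bar f\,dw,\qquad N^2=J/s.$$
The right half of $I$ carries at least $m/(1+D)$ of the integral of $\bar f$. By (13),
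$$\int_I(\sigma-q)\bar f\,dw\ge\frac{s\,h_0m}{4(1+D)}.$$
Where $d>0$ we have $f_0\le\bar f$, and (9) gives $f_1\le(\sqrt{f_0}+N)^2$. Thus $d\le2N\sqrt{\bar f}+N^2$ everywhere. By the Cauchy–Schwarz inequality,
$$\int_I\varphi\,dw\le s\Big(2N\sqrt{h_0m}+N^2-\frac{h_0m}{4(1+D)}\Big)\le(4D+5)J.$$

*The expert's term far from $q$.* Let $w=w_q+h$ with $h\ge1$, and suppose $\varphi(w)>0$. By (12) and (13), $f_0<e^{-h}f_1$ at this point. We charge it to the point $\tau=1/(1+e^h)$ of the integral (8). We have
$$f_\tau\le2\tau f_1,\qquad d\ge(1-e^{-1})f_1,\qquad|\tau'(h)|=\tau(1-\tau),$$
and, by (13),
$$G(\tau)=(1-\tau)\min\{(1-q)e^{-h},q\}\ge(1-\tau)\,q(1-\sigma).$$
Since $1-\tau\ge e/(e+1)$, it follows that
$$G(\tau)\frac{d^2}{f_\tau}|\tau'(h)|\ge\frac12\Big(\frac{e-1}{e+1}\Big)^2q(1-\sigma)f_1\ge\frac{\varphi}{10}.$$
The map $h\mapsto\tau$ is injective, and the supremum over $p$ in (8) is inside the integral. Hence $\int_{w_q+1}^\infty\varphi_+\,dw\le10J$. Adding the near and far parts gives $E(q)-E(a)\le(4D+15)J$.

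**Reduction for the other two cases.**  For a forecast $c$, put $u=c-q$, $q^r=q+ru$ and $B(c)=B_{\bar\ell}(q,c)$. By (1) and (2),
$$E(c)-E(q)=B(c)-Y(c),\qquad Y(c):=\int_0^1\sum_xq_xH_{g^x}(q^r)[u,e_x-q^r]\,dr.$$
We will show that
$$Y(c)^2\le4A\,B(c)\,J.\tag{14}$$
This gives $|Y(b)|\le\varepsilon B(b)+AJ/\varepsilon$ and $Y(a)\le B(a)+AJ$. Together with (2), these imply (11).

**Quadratic families.** The infimum of $|v|_p$ over $p$ is $\sum_x|v_x|$, approached by taking $p_x$ nearly proportional to $|v_x|$. The Hessians are constant, so we may use $v=(e_x-q)/2$ in (5). For every real $\lambda$,
$$\|g^x\|^2_{\bar\ell+\tau g^x}\ge\lambda H_{g^x}[u,e_x-q]-\lambda^2H_{\bar\ell+\tau g^x}[u,u].$$
Insert this in (7) and use $\sum_xq_xg^x=0$. The result is $J\ge\frac12\lambda Y(c)-\lambda^2B(c)$ for all $\lambda$, which is (14) with $A=4$.

**Well-conditioned families.** Let $j_x$ be the $x$th integral in (7), so that $\sum_xq_xj_x\le J$. Definition (5) and the upper curvature bound give
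$$H_{g^x}(p)[u,v]^2\le2j_xD\mu\,|u|^2|v|_p^2.$$
Also $|e_x-q^r|_{q^r}^2\le1/q^r_x\le1/((1-r)q_x)$. Therefore
$$|Y(c)|\le\sqrt{2D\mu}\,|u|\sum_x\sqrt{q_xj_x}\int_0^1\frac{dr}{\sqrt{1-r}}\le2|u|\sqrt{2nD\mu J}.$$
Since $B(c)\ge\mu|u|^2/2$, this is (14) with $A=4nD$. ∎

### B.3 Proof of Theorem 8

**The term $\kappa\log k$.** Fix $0<\kappa'<\kappa$. By continuity and (2), there are a loss $\ell\in\mathcal L$ and a nondegenerate segment in $\Delta_n^\circ$ on which $B_\ell\ge\kappa'\,\mathrm{KL}$. Let the experts constantly announce distinct points $p_1,\dots,p_k$ of this segment. Draw $\theta$ uniformly, and then draw the outcomes independently from $p_\theta$.

By properness, the learner's best forecast is the posterior mean $\bar p^t$, which lies on the segment. Its expected regret to $\theta$ is thus at least
$$\kappa'\sum_{t\le T}\mathbb E\,\mathrm{KL}(p_\theta\|\bar p^t).$$
The sum is the mutual information between $\theta$ and the first $T$ outcomes, and it tends to $\log k$.

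**Construction of the entropy.** Suppose $R=R(\mathcal L,k)<\infty$. Consider plans with the dominating loss $\ell^*$ and its constant $\Lambda$. Let $W(\ell)$ be the supremum of the expected total gain over plans with root label $\ell$.

The one-node plan and Lemma 15 give $0\le W\le(1+\Lambda)R$. Joining plans under a split shows that $W$ is concave. Joining them under a move of gain $\gamma$ shows that
$$W(\bar\ell)-\sum_xq_xW(\ell^x)\ge\gamma.\tag{15}$$
We prove that $\Psi=-2W$ is adapted, which gives the theorem.

Take a segment $\ell^\tau=\ell^0+\tau g$ in $K$. The concave function $\tau\mapsto W(\ell^\tau)$ has a second-order Taylor expansion at almost every $\tau\in(0,1)$. Fix such a $\tau$, write $W''\le0$ for the second derivative, and put $\ell=\ell^\tau$ and $m=\min\{\tau,1-\tau\}$. Losses and Hessians are nonnegative at both ends of the segment, so
$$|g_x|\le\ell_x/m,\qquad\pm H_g\preceq H_\ell/m.\tag{16}$$
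In particular, $\|g\|_\ell^2\le\kappa/m^2<\infty$.

Fix $p,u,v$ as in (5). For small $\lambda>0$, consider the move
$$q=p,\qquad a=p+\lambda u,\qquad\ell^x=\ell+\lambda\frac{v_x}{p_x}\,g.$$
The left side of (15) is
$$-\tfrac12\lambda^2W''|v|_p^2+o(\lambda^2)\le-\tfrac12\lambda^2W''+o(\lambda^2).\tag{17}$$
For any forecast $c$,
$$E(c)-E(p)=B_\ell(p,c)-\lambda\chi(c),\qquad\chi(c):=\sum_xv_x\big(g_x(p)-g_x(c)\big).$$
By (1), $\chi(c)=H_g(p)[c-p,v]+o(|c-p|)$. With all Hessians evaluated at $p$, we obtain
$$E(p)-E(a)=\tfrac12\lambda^2\big(2H_g[u,v]-H_\ell[u,u]\big)+o(\lambda^2).\tag{18}$$

It remains to bound what the learner gains by deviating from $p$. Let $Q(b)=B_\ell(p,b)+\Lambda B_{\ell^*}(p,b)$. Its Hessian at $b=p$ is $H_\ell+\Lambda H_{\ell^*}$, which is positive definite. By (2), $Q$ is nondecreasing along rays from $p$. It is therefore bounded away from zero outside any neighborhood of $p$. By (16), $|\chi(b)|$ is at most a constant times $1+Q(b)$.

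Hence, for small $\lambda$, the function $\lambda\chi-Q$ is positive only near $p$. By the local expansions, it is then positive only where $|b-p|=O(\lambda)$. Using $H_\ell+\Lambda H_{\ell^*}\succeq2H_\ell$, we conclude that
$$\sup_b\{\lambda\chi(b)-Q(b)\}\le\lambda^2\sup_{u'}\big\{H_g[u',v]-H_\ell[u',u']\big\}+o(\lambda^2)\le\tfrac14\lambda^2\|g\|_\ell^2+o(\lambda^2).\tag{19}$$

The gain $\gamma$ equals the left side of (18) minus the left side of (19). Combining this with (15) and (17), and letting $\lambda\to0$, gives
$$-W''\ge2H_g[u,v]-H_\ell[u,u]-\tfrac12\|g\|_\ell^2.$$
Taking the supremum over $p,u,v$ yields $-2W''\ge\|g\|_\ell^2$. ∎

### B.4 Proof of Theorem 10

Assume the integral is finite, and put $\delta_j=\kappa2^{-j}$. Let $\mathcal P_0$ be the trivial partition of $\mathcal L$. By taking common refinements, choose nested partitions $\mathcal P_j$ whose cells have diameter at most $\delta_j$, with $|\mathcal P_j|\le\prod_{i=1}^jN(\delta_i)$. For a finitely supported distribution $\pi$ on $\mathcal L$, define
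$$\widetilde\Psi(\pi)=\sum_{j\ge1}\delta_{j-1}\sum_{P\in\mathcal P_j}\mathrm S(\pi(P)).$$
Then
$$0\le-\widetilde\Psi\le\sum_{j\ge1}\delta_{j-1}\sum_{i=1}^j\log N(\delta_i)=4\sum_{i\ge1}\delta_i\log N(\delta_i)\le8\int_0^\kappa\log N(\delta)\,d\delta.$$

Fix $p$. For $P\in\mathcal P_j$, let $c_{j,P}\in[0,\delta_{j-1}]$ be the infimum of $f_\ell(p)$ over $P$ minus its infimum over the parent cell of $P$. By telescoping, the mean curvature under $\pi$ is
$$f_\pi(p)=\inf_{\ell\in\mathcal L}f_\ell(p)+\sum_{j,P}c_{j,P}\,\pi(P).$$
At an interior point $\pi$ of a segment with direction $\nu$, the second derivative of $\widetilde\Psi$ is
$$\sum_{j,P}\delta_{j-1}\frac{\nu(P)^2}{\pi(P)}\ \ge\ \frac{\big(\sum_{j,P}c_{j,P}\,\nu(P)\big)^2}{\sum_{j,P}c_{j,P}\,\pi(P)}\ \ge\ \frac{f_\nu(p)^2}{f_\pi(p)},$$
by the Cauchy–Schwarz inequality. So $\widetilde\Psi(\pi)-\mathrm S(f_\pi(p))$ is convex in $\pi$.

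Let $\Psi(\ell)$ be the infimum of $\widetilde\Psi(\pi)$ over all $\pi$ with mean $\ell$. Minimizing over the fibers of an affine map preserves convexity, so $\Psi$ satisfies (6). This proves the first bound.

In dimension $d$, the standard volume argument gives $N(\delta)\le(5\kappa/\delta)^d$ for $\delta\le\kappa$. The second bound follows because $8(1+\log5)<21$. ∎

### B.5 Proof of Theorem 11

The family $\mathcal H_\alpha$ is convex and $2$-doubling. It has $\kappa=1$ and contains the log-loss. By Theorem 9, it suffices to decide when $C(\mathcal H_\alpha)$ is finite.

Suppose $\alpha>1/2$, and choose $r\in(1/2,\alpha)$. The squared Sobolev norm
$$\|f\|_{(r)}^2=\int_0^1f^2+\int_0^1\!\!\int_0^1\frac{(f(p)-f(p'))^2}{|p-p'|^{1+2r}}\,dp\,dp'$$
is bounded on $\mathcal H_\alpha$. The Sobolev embedding theorem [4, Theorem 8.2] gives $\|f\|_\infty^2\le c_r\|f\|_{(r)}^2$. The second derivative of $\Psi(\ell)=c_r\|f_\ell\|_{(r)}^2$ in direction $g$ is thus at least $2\|f_g\|_\infty^2$. This is at least $\|g\|_\ell^2$, because $f_\ell\ge1/2$. So $\Psi$ is adapted.

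For $\alpha\le1/2$ we have $\mathcal H_{1/2}\subseteq\mathcal H_\alpha$, so it suffices to treat $\alpha=1/2$. Let $\omega_{j,i}$ be the tent function of height $1$ on $[i2^{-j},(i+1)2^{-j}]$. Consider finite sums
$$f=\frac34+\frac1{14}\sum_{j\ge0}\sum_{i=0}^{2^j-1}\xi_{j,i}\,2^{-j/2}\omega_{j,i},\qquad\xi_{j,i}\in\{-1,0,1\}.$$
They are curvatures of members of $\mathcal H_{1/2}$, because
$$\sum_j2^{-j/2}<\tfrac72,\qquad\sum_j2^{-j/2}\min\{2,\,2^{j+1}h\}\le14\sqrt h\quad(0<h\le1).$$

Start with all coefficients equal to zero, and replace them one at a time by independent fair signs. By (9), each replacement at level $j$ raises the expectation of an adapted entropy by at least $2^{-j}/392$. Each full level raises it by at least $1/392$. This contradicts boundedness, so no adapted entropy exists. ∎

### B.6 Proof of Theorem 12

Every curvature in $\mathcal B$, and in its convex hull, satisfies $|\partial_wf|\le f\le1$ as a function of the log-odds $w$. In particular, it is $2$-doubling.

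**Upper bound.** Clip all advice to $I_T=[1/T,1-1/T]$. This raises each expert's cumulative loss by at most $2$. By Theorem 5, the learner's forecasts can also be kept in $I_T$. We may then replace each curvature by its constant extension outside $I_T$, without changing any regret. The new family is still $2$-doubling.

Since $\log(1/p)\le\log T$ on $I_T$,
$$\Big(\alpha+\frac1{\log T}\Big)\Big|\frac{\partial}{\partial\alpha}\,p^\alpha(1-p)^\beta\Big|\le2,$$
and likewise for $\beta$. The curvatures are therefore $2$-Lipschitz in each of the parameters $\log(\alpha+1/\log T)$ and $\log(\beta+1/\log T)$. Each parameter ranges over an interval of length $\log(1+\log T)$. Hence
$$N(\delta)\le\big(1+4\delta^{-1}\log(1+\log T)\big)^2.$$
Theorems 5, 7 and 10 now give regret $O(\log k+\log\log\log T)$.

**The lower bound $\log k$.** Use $\lfloor\log_2k\rfloor$ independent fair outcomes. Give each possible sequence an expert who predicts it with probabilities arbitrarily close to $1$. Under the Brier loss, the learner loses a constant per round in expectation, while the best expert loses arbitrarily little. Formally, the adversary picks one of these experts uniformly and plays its sequence.

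**The lower bound $\log\log\log T$.** We may assume that $T$ is large. Let $m$ be the largest integer with $10\cdot100^{2^m}\le\frac12\log T$, so that $m=\Theta(\log\log\log T)$. For $1\le i,j\le2^m$, put
$$f^{(j)}(p)=p^{100^{-j}}(1-p),\qquad p_i=\exp(-10\cdot100^i)\ge T^{-1/2}.$$
Then $f^{(j)}(p_i)\ge0.9$ if $j>i$, and $f^{(j)}(p_i)\le0.1$ if $j\le i$.

We build a plan that performs a binary search over $j$ in $m$ stages. Take the log-loss as $\ell^*$, with weight $\Lambda=25$. A stage starts at the average loss $\ell$ of a dyadic block of indices. The averages of its two halves are $\ell\pm g$. If $i$ is the last index of the lower half, then
$$f_g(p_i)\ge0.4,\qquad|f_g|\le\tfrac12,\qquad|\partial_wf_g|\le1.$$
Put $q=p_i$, $s=q(1-q)$ and $\lambda=1/4$. From the label $\ell+\tau g$, make the move that changes $\tau$ to $\tau+\lambda(x-q)$ after outcome $x$. Let the advice have log-odds $w_q+h_0$, where $h_0=0.15\lambda$.

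In (12) we now have $d=\lambda f_g$. At $w=w_q+h$ with $0\le h\le h_0$, we have $f_g\ge0.3$ and $\sigma-q\le2sh$. Hence
$$E(q)-E(a)\ge s(0.3\lambda h_0-h_0^2)=0.0225\,s\lambda^2.$$
For any $b$, (12) and (13) give
$$E(q)-E(b)-25\,\mathrm{KL}(q\|b)\le\frac s2\int_0^\infty\big(\lambda-25\min\{h,1\}\big)_+\,dh=0.01\,s\lambda^2.$$
Each move therefore gains at least $s\lambda^2/80$.

Start at $\tau=0$ and make $\lceil1/s\rceil$ moves, stopping early if $|\tau|>1/2$. Throughout, $|\tau|\le3/4$. By Kolmogorov's maximal inequality, the probability of an early stop is at most $4\lambda^2s\lceil1/s\rceil<1/2$. The expected gain of the stage is thus at least $\lambda^2/160$. End the stage with a split to $\ell\pm g$.

The whole plan has at most $3m\sqrt T\le T$ moves on each path. Lemma 15 gives $R_T(\mathcal B,k)=\Omega(m)$. ∎

### B.7 Proof of Theorem 13

**Upper bound.** For $v\in V$ we have $|v|^2\le\frac12(\sum_x|v_x|)^2\le\frac12|v|_p^2$, so $\kappa\le1/2$. Put $\epsilon=n/T$, and consider the subfamily $\epsilon I\preceq M\preceq I$. The second derivative of $\Psi(M)=-\frac12\log\det M$ in direction $G$ is
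$$\tfrac12\operatorname{tr}(M^{-1}GM^{-1}G)\ge\tfrac12\operatorname{tr}(GM^{-1}G)\ge\sup_{|v|^2\le1/2}v^{\mathsf T}GM^{-1}Gv.$$
So $\Psi$ is adapted, and $\operatorname{osc}\Psi\le\frac n2\log(1/\epsilon)$. By Theorem 9 with $A=4$, the subfamily has minimax regret at most $\log k+4n\log(1/\epsilon)$.

For general $0\preceq M\preceq I$, passing to $(1-\epsilon)M+\epsilon I$ raises each one-round loss by an amount in $[0,\epsilon]$. Hence
$$R_T(\mathcal Q_n,k)\le\log k+4n\log(T/n)+n.$$

**Lower bound.** The term $\log k$ is obtained as in B.6, using two of the outcomes and $M=I$. For the other term we use two experts. The losses are uniformly continuous, so we may allow advice on the boundary of the simplex.

Choose $m=\lfloor n/3\rfloor$ disjoint triples of outcomes, and devote $T'=\lfloor T/m\rfloor$ rounds to each. The face spanned by triple $j$ contains a disc of radius $\rho=1/\sqrt6$ about its center $o_j$. Let $u_j,v_j$ be an orthonormal basis of the tangent plane of this face. Draw $U_1,\dots,U_m$ independently and uniformly from $[-1,1]$, and put
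$$z_j^\pm=\frac{u_j\pm U_jv_j}{\sqrt2},\qquad M^\pm=\sum_jz_j^\pm(z_j^\pm)^{\mathsf T}\preceq I.$$

In a round devoted to triple $j$, the two experts announce $a^\pm=o_j\pm\rho v_j$. Draw a fresh sign $\xi$ with mean $U_j$, and then draw the outcome from $o_j+\rho\xi u_j$. Given $U_j$, the outcome has distribution $q=o_j+\rho U_ju_j$.

We have $M^\pm(a^\pm-q)=0$, so expert $\pm$ has zero excess risk under $M^\pm$. Write $b_u=\langle b-o_j,u_j\rangle$ and $b_v=\langle b-o_j,v_j\rangle$. The learner's excess risk, averaged over the two choices of sign, is at least
$$\frac18\sum_\pm(b_u-\rho U_j\pm U_jb_v)^2\ge\frac14(b_u-\rho U_j)^2.$$

Suppose the learner is even shown the $t$ earlier signs drawn for this triple. The least mean squared error for $U_j$ is then $2/(3(t+2))$, which is four times the Bayes risk for a Bernoulli parameter under the uniform prior. Summing over rounds and triples gives
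$$R_T(\mathcal Q_n,k)\ge\frac m{36}\sum_{t=0}^{T'-1}\frac1{t+2}\ge\frac m{36}\log\Big(1+\frac{T'}2\Big)\ge\frac{\lfloor n/3\rfloor}{36}\log\frac Tn.\qquad∎$$
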